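# The Limitations of Optimization from Many Rounds of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balkanski, Rubinstein and Singer showed that coverage functions, although learnable and approximable, cannot be optimized from one batch of samples. An obvious remedy is to study the data, collect more, and repeat. We ask how many repetitions are needed.

We consider maximizing a coverage function on $n$ elements under a partition matroid, from the exact values of feasible sets chosen adaptively in $r$ rounds. With polynomially or even quasi-polynomially many samples, no algorithm has an approximation ratio better than $(\log n)^{O(r)}\,n^{-1/(2r+1)}$. This remains true if a sampled set may contain polylogarithmically many elements of each part. A simple algorithm has ratio $\Omega(n^{-1/r}/r)$ on all monotone submodular functions. Thus the best ratio is $n^{-\Theta(1/r)}$ for all $r$ up to order $\sqrt{\log n/\log\log n}$, and a constant approximation in this model needs at least that many rounds.

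The hard functions have superpolynomially large universes. Polynomial size suffices if values are reported with inverse-polynomial error. We do not settle the case of a cardinality constraint with unrestricted queries.

## 1 Introduction

Decisions are often made by fitting a model to the outcomes of past decisions and then optimizing the model. Balkanski, Rubinstein and Singer [2] formalized this practice as *optimization from samples* (OPS), and showed that it can fail badly. Coverage functions are PMAC-learnable on every distribution [1], and can be maximized within $1-1/e$ under any matroid constraint [5]. Yet polynomially many samples do not determine even a constant-factor solution.

Data, however, is rarely collected only once. One deploys some solutions, retrains the model on their outcomes, and uses it to choose the next solutions to deploy. For a learnable class this loop looks promising, since in every round the model is accurate on the distribution that produced the data.

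**Example: placing sensors.** Each of $k$ sensors must be set to one of many configurations, and the objective is the total weight of the events detected by some sensor. This is a coverage function under a partition matroid [7]. In one season we can try many deployments and measure their values. Every trial is a real deployment, so no sensor is in two configurations at once. How many seasons must pass before we can name a good deployment?

### 1.1 Optimization from Rounds of Samples

We keep the OPS requirement that observed sets be feasible, and let the algorithm choose new ones in each of $r$ rounds. For general submodular functions, lower bounds on the number of rounds are known [4]. Their hard functions are exactly additive up to a threshold and flat beyond it. Coverage functions cannot behave this way: a coverage function that is additive on pairs is additive everywhere. The one-round bound of [2] already needs a delicate construction to get around this.

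*Does learnability, together with a few rounds of fresh data, imply optimizability?*

### 1.2 Our Results

The answer is no. We call the parts of a partition matroid *rows*, so a feasible set has at most one element in each row. We also allow queries with up to $t$ elements in each row. Samples of feasible sets are the case $t=1$.

**Theorem 1.** *Let $r,t\ge1$ and $Q\ge n\ge4$ be integers. There is a partition matroid on $n$ elements with the following property. For every randomized algorithm that makes at most $Q$ exact value queries in $r$ rounds, each query having at most $t$ elements in any row, there is a coverage function $f$ on which its feasible output $S$ satisfies*
$$\mathbf E[f(S)]\le\big(10^5\,t^2\log^4Q\big)^{r}\; n^{-1/(2r+1)}\cdot \mathrm{OPT}.$$

The bound is information-theoretic. For fixed $r$ and $\epsilon>0$, it rules out ratio $n^{-1/(2r+1)+\epsilon}$ even with $2^{n^{\epsilon/(7r)}}$ samples. The exponent is correct up to a constant factor.

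**Theorem 2.** *For $1\le r\le n$, every monotone submodular function can be maximized under a partition matroid with expected ratio $n^{-1/r}/(12r)$, using polynomially many feasible queries in $r$ rounds.*

**Corollary 1.** *Consider coverage functions under partition matroids, with quasi-polynomially many queries, each having at most polylogarithmically many elements in any row. There is a constant $c>0$, depending on these two bounds, such that for large $n$ and $r\le c\sqrt{\log n/\log\log n}$ the best ratio in $r$ rounds is $n^{-\Theta(1/r)}$. In particular, a constant approximation requires $\Omega(\sqrt{\log n/\log\log n})$ rounds.*

Indeed, in this range the first factor in Theorem 1 is at most $n^{1/(12r)}$, so the ratio is at most $n^{-1/(4r)}$, while Theorem 2 gives at least $n^{-2/r}$. Thus, in this range, restricting a monotone submodular objective to be a coverage function improves the exponent by at most a constant factor.

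**Technical overview.** Each element carries a word of $r+1$ letters, and the optimal solution takes the one correct word in each row. We arrange that round $j$ reveals at most the correct $j$-th letters.

To hide a letter, we add a *bad* function of small total weight that makes wrong letters look correct on sparse queries. The difficulty is that a random feasible set covers almost all of this weight, after which the correct letter shows. We therefore attach the bad function for letter $j$ only to elements whose earlier letters are correct. But now that function reveals the earlier letters, and must be hidden in turn.

We control this regress by placing the rows at the leaves of a tree whose degrees grow geometrically towards the leaves. The bad functions then form a branching process of small total weight. Finally, since our cancellations are only approximate, we hide the errors under a tiny random coverage function.

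**What is not proved.** The proof uses the bound $t$ in an essential way. It gives no lower bound for queries that contain entire rows, and so it does not settle the cardinality constraint with unrestricted queries. We also do not know whether $\sqrt{\log n}$ is the right order for constant approximations. For universes of polynomial size, our result needs slightly inexact values (Section 5).

### 1.3 Additional Related Work

The closest work is [2]. For one batch of samples under a cardinality constraint, its first version proves an $n^{-1/4+\epsilon}$ bound for coverage functions on uniform feasible samples. Its final version proves $n^{-1/5+\epsilon}$ on every distribution, and $2^{-\Omega(\sqrt{\log n})}$ for polynomial size. We take from it the idea of imitating an additive function on small sets by a signed combination of saturating functions. The quantitative form we use is that of approximate inclusion–exclusion, due to Linial and Nisan [13].

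Balkanski and Singer [4] introduced adaptive complexity and proved an $\Omega(\log n/\log\log n)$ round lower bound for monotone submodular maximization. Revealing one layer per round is their proof strategy, and Theorem 2 is a variant of their down-sampling algorithm. Later lower bounds concern gross substitutes [11] and ratios close to $1-1/e$ [12]. These bounds allow unrestricted queries, but are not for coverage functions. We know of no published lower bound for coverage functions that goes beyond one round.

On the positive side, polylogarithmically many rounds of value queries give ratio $1-1/e-\epsilon$ under a matroid [3, 8, 10]. A coverage function with a small universe can be reconstructed from exact adaptive queries [6]. Samples that list the covered items permit a constant approximation under suitable distributions [9].

## 2 The Model

### 2.1 Preliminaries

Logarithms are base two. A *coverage function* on a ground set $N$ of size $n$ has the form
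$$f(S)=\sum_{A\subseteq N}w_A\,\mathbf 1[A\cap S\neq\emptyset],\qquad w_A\ge0.$$
The nonempty sets $A$ of positive weight are its *items*, and they form its universe. Sums of coverage functions are coverage functions.

The ground set is partitioned into $k$ nonempty rows. A set is *$t$-feasible* if it has at most $t$ elements in each row, and *feasible* if it is $1$-feasible. We write $\mathrm{OPT}$ for the largest value of a feasible set. For a signed measure $\sigma$, we write $|\sigma|$ for its variation and $\|\sigma\|$ for the total mass of $|\sigma|$.

### 2.2 Optimization from Rounds of Samples

An *$(r,Q,t)$-algorithm* knows the rows and works in $r$ rounds. In each round it uses its randomness and the earlier answers to choose a list of $t$-feasible sets, and receives their exact values. It makes at most $Q$ queries in total and outputs a feasible set. Its computation is unbounded.

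We may assume that it never queries the empty set, never repeats a query, and obeys these rules whatever real numbers it receives.

**Discussion about the model.**

- OPS on any distribution over feasible sets is a special case of $r=t=1$. Choosing a new distribution in each round is a special case of $t=1$.
- Larger $t$ covers the usual continuous methods. A set drawn by independent rounding from a point of the matroid polytope has $t$ or more elements in a given row with probability at most $1/t!$. So sampling estimates of the multilinear extension and its gradient at such points use $O(\log Q)$-feasible sets with high probability.

## 3 Main Result: Lower Bound for Coverage Functions

We first reduce Theorem 1 to the construction of a family of functions with three properties, and then construct the family. Throughout this section,
$$\ell=\lceil12\log^2Q\rceil,\qquad \epsilon=2n\,2^{-\ell}.$$

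### 3.1 A Framework for Impossibility Results

**Definition 1.** *A layered family consists of independent random variables $\kappa_1,\dots,\kappa_{r+1}$ with finite ranges, a coverage function $g$ and a feasible set $G$ determined by them, and set functions $g_1,\dots,g_r$ such that $g_j$ is determined by $\kappa_1,\dots,\kappa_j$. For $1\le\alpha\le n$, it has an $\alpha$-gap if the following hold.*

- ***Gap.*** *We have $g(G)\ge1$, and $g(S)\le|S\cap G|/k+1/\alpha$ for every set $S$.*
- ***Hidden optimum.*** *Given $\kappa_1,\dots,\kappa_r$, each element is in $G$ with probability at most $1/\alpha$.*
- ***Almost identical on samples.*** *For every $j\le r$ and every $t$-feasible $S$, given $\kappa_1,\dots,\kappa_{j-1}$, we have $|g(S)-g_j(S)|\le\epsilon$ except with probability at most $ne^{2-\ell/6}$.*

An exact value could reveal everything through an error of size $\epsilon$. The next lemma, proved in Appendix A, prevents this.

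**Lemma 1.** *There is a random set function $h$ with the following properties.*

1. *With probability at least $1-n^{-2}$, $h$ is a coverage function and $h(N)\le1/n$.*
2. *Let $F_1,\dots,F_r$ and $F'_1,\dots,F'_r$ be fixed set functions with $|F_j-F_j'|\le\epsilon$ everywhere. Run an $(r,Q,t)$-algorithm, answering the queries of each round $j$ by $F_j+h$. Alternatively, run it with $F'_j+h$. The two output distributions have total variation distance at most $1/(2n)$.*

**Theorem 3.** *Suppose a layered family has an $\alpha$-gap. For every $(r,Q,t)$-algorithm there is a coverage function $f$ with $\mathrm{OPT}\ge1$ and $f(N)\le3$ on which the output $S$ has $\mathbf E[f(S)]\le5/\alpha$.*

*Proof.* Draw $h$ independently of the $\kappa_j$. We compare three ways of answering a query $T$ made in round $j$.

- *Real:* answer $g(T)+h(T)$.
- *Hybrid:* answer $g_j(T)+h(T)$ if $|g(T)-g_j(T)|\le\epsilon$, and $g(T)+h(T)$ otherwise.
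- *Ideal:* answer $g_j(T)+h(T)$.

In the ideal experiment the output $S$ is independent of $\kappa_{r+1}$. Since $|S|\le k$, the hidden optimum property gives $\mathbf E[|S\cap G|/k]\le1/\alpha$.

The ideal and hybrid experiments agree until some query $T$ of some round $j$ has $|g(T)-g_j(T)|>\epsilon$. In the ideal experiment, the queries of round $j$ depend only on $h$, the algorithm's randomness and $\kappa_1,\dots,\kappa_{j-1}$. By the third property and a union bound, the two experiments differ with probability at most $Qne^{2-\ell/6}\le1/(2n)$.

For each fixed value of the $\kappa_j$, Lemma 1 shows that the hybrid and real outputs are within distance $1/(2n)$. So in the real experiment
$$\mathbf E[|S\cap G|/k]\le1/\alpha+1/n\le2/\alpha.$$
Conditioning on the event in part 1 of Lemma 1 raises this to at most $3/\alpha$.

Fix values of the $\kappa_j$, and a function $h$ in that event, for which the expectation over the algorithm's randomness is at most $3/\alpha$. Let $f=g+h$. By the gap property, $f(G)\ge1$, $f(N)\le3$, and
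$$\mathbf E[f(S)]\le3/\alpha+1/\alpha+1/n\le5/\alpha.\qquad\square$$

### 3.2 Constructing the Good Function

Set
$$L=44\,\ell^2t^2,\qquad \alpha=\big\lfloor n^{1/(2r+1)}/L^r\big\rfloor.$$

**Lemma 2.** *If $\alpha\ge1$, there is a layered family on $n$ elements with an $\alpha$-gap.*

This implies Theorem 1. Since $\ell\le13\log^2Q$, we have $10L^r\le(10^5t^2\log^4Q)^r$. If $\alpha=0$, the claimed ratio exceeds $1$ and there is nothing to prove. Otherwise Theorem 3 gives the ratio $5/\alpha\le10L^rn^{-1/(2r+1)}$. The remainder of Section 3 proves Lemma 2.

**The ground set.** The rows are the leaves of a tree with levels $1,\dots,r+1$. Rows are at level $1$ and the root is at level $r+1$. For $j\ge2$, each node at level $j$ has
$$b_j=\alpha L^{\,r+2-j}$$
children. Thus $b_{r+1}=\alpha L$ and $b_{j-1}=Lb_j$, and there are $k=\alpha^rL^{r(r+1)/2}$ rows.

Take alphabets $\Sigma_1,\dots,\Sigma_{r+1}$ with
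$$|\Sigma_j|=t\,b_{j+1}\quad(j\le r),\qquad|\Sigma_{r+1}|=\alpha.$$
Each row has one element for every word in $\Sigma_1\times\dots\times\Sigma_{r+1}$. The number of elements is
$$\alpha t^rk^2=\alpha^{2r+1}t^rL^{r(r+1)}\le(\alpha L^r)^{2r+1}\le n.$$
We pad the first row with further elements to reach exactly $n$. The construction ignores these elements.

**The keys.** Each node $v$ at level $j$ gets an independent uniform *key* $\kappa(v)\in\Sigma_j$. Let $\kappa_j$ be the list of keys at level $j$. The $j$-th letter of an element is *correct* if it equals the key of the level-$j$ ancestor of its row, where a row is its own level-$1$ ancestor.

Let $G$ consist of the elements whose letters are all correct. It has one element in each row. Since the root key is uniform on $\alpha$ letters, the hidden optimum property holds. The *good function* is $|S\cap G|/k$.

**The primitives.** Let $v$ be a node at level $j$, and let $P\subseteq\Sigma_{j+1}\times\dots\times\Sigma_{r+1}$ be a set of suffixes. At the root we take $P=\{\ast\}$, where $\ast$ is the empty suffix.

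The *primitive* $(v,P)$ is a random set. It chooses a uniform row below $v$, and consists of the elements of that row whose first $j$ letters are correct and whose suffix is in $P$. Define
$$u_{v,P}(S)=\Pr[\text{the primitive }(v,P)\text{ is disjoint from }S].$$
This number depends only on $S$ and $\kappa_1,\dots,\kappa_j$.

Let $X_{v,P}$ be formal variables, and let $\Psi$ be a polynomial in them with nonnegative coefficients. Write $\Psi(S)$ for its value at $X_{v,P}=u_{v,P}(S)$, and put
$$\mathrm{cov}_\Psi(S)=\Psi(\emptyset)-\Psi(S).$$
Note that $\Psi(\emptyset)$ is the value of $\Psi$ when all variables equal $1$.

A monomial evaluates to the probability that $S$ misses a union of independent primitives. Hence $\mathrm{cov}_\Psi$ is a coverage function, and it is bounded by $\Psi(\emptyset)$. The good function is $\mathrm{cov}_\Psi$ for $\Psi=X_{\mathrm{root},\{\ast\}}$.

**Sparse queries.** For a node $v$ at level $j$, let $a_v(S)$ be the fraction of rows below $v$ that contain an element of $S$ whose first $j$ letters are correct. For $j\le r$, call $S$ *$j$-sparse* if every node $w$ at level $j+1$ satisfies
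$$\sum_{v\text{ child of }w}a_v(S)\le\ell/6.$$

**Lemma 3.** *Let $j\le r$. A $j$-sparse set is $i$-sparse for all $j\le i\le r$. Given $\kappa_1,\dots,\kappa_{j-1}$, a fixed $t$-feasible set is $j$-sparse except with probability at most $ne^{2-\ell/6}$.*

*Proof.* If $S$ is $j$-sparse and $w$ is at level $j+1$, then $a_w(S)$ is at most the average over its children. So $a_w(S)\le\ell/(6b_{j+1})$. Since $b_{j+2}\le b_{j+1}$, the set is $(j+1)$-sparse if $j<r$. The first claim follows by induction.

For the second claim, the variables $a_v(S)$ at level $j$ are conditionally independent and lie in $[0,1]$. Each row offers at most $t$ values for letter $j$, so each variable has mean at most $t/|\Sigma_j|=1/b_{j+1}$.

The sum $Z$ over the children of one node therefore has mean at most $1$. Using $e^x\le1+(e-1)x$ on $[0,1]$, we get $\mathbf E[e^Z]\le e^{e-1}\le e^2$. Hence $\Pr[Z>\ell/6]\le e^{2-\ell/6}$. Take a union bound over at most $n$ nodes. $\square$

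### 3.3 Hiding One Key

We need two signed measures. Both come from A. A. Markov's inequality: a real polynomial $p$ of degree at most $d$ satisfies $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$.

The first measure imitates an additive function. By Markov's inequality and the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$ with
$$\|\sigma\|\le2\ell^2,\qquad\int p\,d\sigma=p'(0)\quad\text{whenever }\deg p\le\ell.\tag{1}$$
In particular, $\sigma([0,1])=0$.

The second measure imitates one secret letter by random sets of letters. Its cost does not depend on the size of the alphabet.

**Lemma 4.** *For every finite alphabet $\Sigma$, there is a nonnegative measure $\pi$ on its subsets, of mass at most $8t^2$, with the following property. For each $\kappa\in\Sigma$ there is a signed measure $\lambda_\kappa$ with $|\lambda_\kappa|\le\pi$ and $\|\lambda_\kappa\|\le2$ such that*
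$$\int\mathbf 1[C\cap Y\ne\emptyset]\,d\lambda_\kappa(C)=\mathbf 1[\kappa\in Y]\qquad\text{for all }Y\subseteq\Sigma\text{ with }|Y|\le t.$$

*Proof.* Let $\delta_0=1/(4t^2)$, and let $p$ have degree at most $t$. Markov's inequality gives
$$\max_{[0,1]}|p|\le\max_{[\delta_0,1]}|p|+\tfrac12\max_{[0,1]}|p|.$$
So $|p(0)|\le2\max_{[\delta_0,1]}|p|$. As above, there is a signed measure $\tau$ on $[\delta_0,1]$ with $\|\tau\|\le2$ and $\int p\,d\tau=p(0)$ for all such $p$.

Let $\beta_\delta$ be the law of a set that includes each letter independently with probability $\delta$. Define
$$\lambda_\kappa=\int\beta_\delta(\,\cdot\mid\kappa\in C)\,d\tau(\delta),\qquad\pi=4t^2\int\beta_\delta\,d|\tau|(\delta).$$
Conditioning increases probabilities by a factor of at most $1/\delta\le4t^2$. This gives $|\lambda_\kappa|\le\pi$, and the two mass bounds follow from $\|\tau\|\le2$.

The conditional probability that $C$ meets $Y$ is $1$ if $\kappa\in Y$, and $1-(1-\delta)^{|Y|}$ otherwise. In both cases it is a polynomial in $\delta$ of degree at most $t$, with value $\mathbf 1[\kappa\in Y]$ at zero. $\square$

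For a level $j\ge2$, apply Lemma 4 to $\Sigma_j$ and define two measures on pairs $(C,q)$, with $C\subseteq\Sigma_j$ and $q\in[0,1]$:
$$\bar\mu_j=\frac1{b_j}\,\pi\otimes|\sigma|,\qquad\mu_{j,\kappa}=\bar\mu_j-\frac1{b_j}\,\lambda_\kappa\otimes\sigma.$$
Both are nonnegative, since $|\lambda_\kappa|\le\pi$. They have the same mass $\eta_j$, since $\sigma([0,1])=0$. Moreover,
$$e\,\eta_j\le16e\,\ell^2t^2/b_j\le L/b_j.\tag{2}$$

For a node $v$ at level $j$, put
$$W_{v,P}(C,q)=\prod_{c\text{ child of }v}\big(1-q+qX_{c,\,C\times P}\big).$$
This describes an item that includes the primitive $(c,C\times P)$ for each child $c$ independently with probability $q$. Now define two polynomials with nonnegative coefficients:
$$H_{v,P}=X_{v,P}+\int W_{v,P}\,d\mu_{j,\kappa(v)},\qquad\bar H_{v,P}=1+\int W_{v,P}\,d\bar\mu_j.$$
The first adds a small amount of weight to the primitive. The second does not involve the key of $v$. Sparse queries can hardly tell them apart.

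**Lemma 5.** *If $v$ is at level $j\ge2$, and $S$ is $t$-feasible and $(j-1)$-sparse, then*
$$|H_{v,P}(S)-\bar H_{v,P}(S)|\le2^{-\ell}.$$

*Proof.* Write $\kappa=\kappa(v)$ and $z_c(C)=1-u_{c,C\times P}(S)$. Then $0\le z_c(C)\le a_c(S)$, so $\sum_cz_c(C)\le\ell/6$. Evaluated at $S$,
$$W_{v,P}(C,q)=\prod_c\big(1-qz_c(C)\big).$$

For $d>\ell$, the coefficient of $q^d$ has absolute value at most $(\ell/6)^d/d!\le(e/6)^d\le2^{-d}$. So the terms of degree above $\ell$ total at most $2^{-\ell}$ in absolute value on $[0,1]$. By (1),
$$\Big|\int W_{v,P}(C,q)\,d\sigma(q)+\sum_cz_c(C)\Big|\le2\ell^2\,2^{-\ell}.\tag{3}$$

For a row $\rho$, consider the elements of $S$ in $\rho$ whose first $j-1$ letters are correct and whose suffix after letter $j$ is in $P$. Let $Y_\rho$ be the set of their $j$-th letters. Since $S$ is $t$-feasible, $|Y_\rho|\le t$.

The number $z_c(C)$ is the average of $\mathbf 1[C\cap Y_\rho\neq\emptyset]$ over the rows below $c$. By Lemma 4,
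$$\frac1{b_j}\sum_c\int z_c(C)\,d\lambda_\kappa(C)=\frac1{b_j}\sum_cz_c(\{\kappa\})=1-u_{v,P}(S).$$
Integrate the expression in (3) against $\lambda_\kappa/b_j$. This gives
$$\Big|\frac1{b_j}\iint W_{v,P}\,d\sigma\,d\lambda_\kappa+1-u_{v,P}(S)\Big|\le\frac{4\ell^2}{b_j}\,2^{-\ell}\le2^{-\ell}.$$
The expression inside the absolute value is $\bar H_{v,P}(S)-H_{v,P}(S)$. $\square$

### 3.4 Constructing the Bad Functions

We now hide the keys from the root downwards. Let $\Phi_{r+1}=X_{\mathrm{root},\{\ast\}}$. Given a polynomial $\Phi_j$ in the variables of level $j\ge2$, define
$$\Phi_{j-1}=\Phi_j\big[X_{v,P}\leftarrow\bar H_{v,P}\big],\qquad B_j=\Phi_j\big[X_{v,P}\leftarrow H_{v,P}\big]-\Phi_j,$$
where all variables are substituted simultaneously.

The polynomial $\Phi_{j-1}$ involves only variables of level $j-1$. Its coefficients are nonnegative and do not depend on any key, and its degree is at most $b_j\cdots b_{r+1}\le k$.

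The coefficients of $B_j$ are also nonnegative, because $H_{v,P}$ is $X_{v,P}$ plus a polynomial with nonnegative coefficients. They depend only on $\kappa_j$. We call $\mathrm{cov}_{B_j}$ the *bad function* of level $j$.

Finally, set
$$g_j=\mathrm{cov}_{\Phi_j}+\sum_{i=2}^j\mathrm{cov}_{B_i}\quad(1\le j\le r+1),\qquad g=g_{r+1}.$$
Thus $g$ is the good function plus all the bad functions, and it is a coverage function. Each $g_j$ is determined by $\kappa_1,\dots,\kappa_j$.

It matters that $B_j$ is built from $\Phi_j$, which stands in for all the higher levels without involving their keys. Otherwise the bad function of a low level could reveal the keys above it.

The next two lemmas verify the remaining properties in Definition 1.

**Lemma 6.** *The gap property holds. Moreover, $\Phi_j(\emptyset)\le2$ for every $j$.*

*Proof.* Let $\phi_j(x)$ be the value of $\Phi_j$ when all variables equal $x$. Since both measures at level $j$ have mass $\eta_j$,
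$$\Phi_j(\emptyset)+B_j(\emptyset)=\phi_j(1+\eta_j)=\Phi_{j-1}(\emptyset).\tag{4}$$
Hence $\Phi_j(\emptyset)\le\phi_1(1)$ for every $j$, and $\sum_jB_j(\emptyset)=\phi_1(1)-1$. It suffices to show that $\phi_1(1)\le1+1/\alpha$.

For $x\ge1$ we have $1-q+qx\le x$, so
$$\phi_{j-1}(x)\le\phi_j\big(1+\eta_jx^{b_j}\big).$$
Define $x_1=1$ and $x_j=1+\eta_jx_{j-1}^{b_j}$. Then $\phi_1(1)\le\phi_{r+1}(x_{r+1})=x_{r+1}$.

We claim that $x_j\le1+L/b_j$ for $j\ge2$. For $j=2$ this follows from (2). For $j\ge3$, induction gives
$$x_{j-1}\le1+L/b_{j-1}=1+1/b_j.$$
So $x_{j-1}^{b_j}\le e$, and (2) proves the claim. At the root it reads $x_{r+1}\le1+1/\alpha$. $\square$

**Lemma 7.** *If $j\le r$ and $S$ is $t$-feasible and $j$-sparse, then $|g(S)-g_j(S)|\le\epsilon$.*

*Proof.* Fix $i$ with $j<i\le r+1$. By (4),
$$g_i(S)-g_{i-1}(S)=\Phi_{i-1}(S)-(\Phi_i+B_i)(S).$$
The right side is the difference between the values of $\Phi_i$ at the points $(\bar H_{v,P}(S))_{v,P}$ and $(H_{v,P}(S))_{v,P}$.

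All coordinates of these points lie in $[0,1+\eta_i]$. By Lemma 3 the set $S$ is $(i-1)$-sparse, so by Lemma 5 corresponding coordinates differ by at most $2^{-\ell}$.

The polynomial $\Phi_i$ has nonnegative coefficients and degree at most $k$. The mean value theorem, (4) and Lemma 6 give
$$|g_i(S)-g_{i-1}(S)|\le2^{-\ell}\,\phi_i'(1+\eta_i)\le2^{-\ell}\,k\,\phi_i(1+\eta_i)\le2k\,2^{-\ell}.$$
Sum over $i$, and use $rk\le k^2\le n$. $\square$

Lemmas 3 and 7 give the third property in Definition 1. This completes the proofs of Lemma 2 and Theorem 1.

## 4 An Algorithm with Ratio $n^{-O(1/r)}$

Let $f$ be monotone and submodular with $f(\emptyset)=0$, and write $f_T(e)=f(T\cup\{e\})-f(T)$. The algorithm keeps a set of candidates in each row. In every round it discards those that add little to a random choice from the other rows. Put $\beta=\lceil n^{1/r}\rceil$ and $M=\lceil32n^2\ln(6rn)\rceil$.

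**Algorithm 1** Down-sampling in each row.

1. For each row $\rho$, let $U_1^\rho=\rho$. Throughout, $\mathcal D_j$ denotes the distribution that independently picks a uniform element of $U_j^\rho$ in each row.
2. For $j=1,\dots,r$:
   - Draw $M$ sets from $\mathcal D_j$. For each row $\rho$ and each $e\in U_j^\rho$, use them to estimate $m_j(e)=\mathbf E_{T\sim\mathcal D_j}[f_{T\setminus\rho}(e)]$.
   - Let $U_{j+1}^\rho$ consist of the $\lceil|U_j^\rho|/\beta\rceil$ candidates with the largest estimates.
3. Choose $j\in\{1,\dots,r+1\}$ uniformly, and **return** a fresh sample from $\mathcal D_j$.

*Proof of Theorem 2.* Each iteration is one round of at most $2nM$ feasible queries. Every marginal contribution lies in $[0,\mathrm{OPT}]$. By Hoeffding's inequality, with probability at least $2/3$ all estimates have error at most $\zeta=\mathrm{OPT}/(8n)$. Assume that this happens.

Let $v_j=\mathbf E_{T\sim\mathcal D_j}[f(T)]$, and let $\bar m_j^\rho$ be the average of $m_j$ over $U_j^\rho$. Submodularity gives $\sum_{e\in T}f_{T\setminus\{e\}}(e)\le f(T)$. Since the rows are sampled independently, $\sum_\rho\bar m_j^\rho\le v_j$.

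At least a $1/\beta$ fraction of each row's candidates is kept, so some kept candidate has $m_j\le\beta\bar m_j^\rho$. Therefore every discarded candidate $e$ has $m_j(e)\le\beta\bar m_j^\rho+2\zeta$.

Fix an optimal solution, and let $O_j$ be its elements discarded in round $j$. They lie in distinct rows. By monotonicity and submodularity,
$$f(O_j)\le v_j+\sum_{e\in O_j}m_j(e)\le(1+\beta)v_j+2\zeta|O_j|.$$
After $r$ rounds each row has one candidate. So the optimal elements that were never discarded have value at most $v_{r+1}$. Subadditivity now gives
$$\mathrm{OPT}\le(1+\beta)\sum_{j=1}^{r+1}v_j+\mathrm{OPT}/4.$$
The expected ratio is thus at least
$$\frac23\cdot\frac34\cdot\frac1{(r+1)(\beta+1)}\ge\frac{n^{-1/r}}{12r}.\qquad\square$$

## 5 Coverage Functions of Polynomial Size

When values are slightly inexact, the lower bound holds for small universes as well.

**Corollary 2.** *Let $0<\gamma\le1/n$, and suppose each answer may have an adversarial additive error of at most $\gamma\cdot\mathrm{OPT}$. Then Theorem 1 holds, with twice the stated ratio, for coverage functions with $O(n/\gamma^2)$ items.*

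*Proof.* We may assume $\alpha\ge1$. Given the algorithm, take the function $f$ from Theorem 3. Draw $m=\lceil18(n+1)/\gamma^2\rceil$ of its items independently in proportion to their weights, and give each draw weight $f(N)/m$. Call the result $f'$.

Since $f(N)\le3$, Hoeffding's inequality and a union bound over the $2^n$ sets show that some outcome has $|f'-f|\le\gamma/2$ everywhere. Its optimum is at least $1/2$, so the values of $f$ are admissible answers for $f'$.

With these answers the algorithm's output has expected $f'$-value at most $5/\alpha+\gamma/2$. Its ratio is at most $11/\alpha\le22L^rn^{-1/(2r+1)}$, which is within twice the bound in Theorem 1. $\square$

## Appendix

## A Missing Proof from Section 3.1

Let $d=\lceil\log(Q+1)\rceil$, and let $\mathcal A$ be the family of nonempty subsets of $N$ of size at most $d$. Then $|\mathcal A|\le n^d$.

We first show that items of this size can perturb any $Q$ values separately. The halving argument is of the kind used in population recovery [14].

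**Lemma 8.** *Let $S_1,\dots,S_q$ be distinct nonempty sets, with $q\le Q$. Let $\Gamma_{i,A}=\mathbf 1[A\cap S_i\ne\emptyset]$ for $A\in\mathcal A$. Then for every $c\in\mathbb R^q$,*
$$\|\Gamma^{\mathsf T}c\|_\infty\ge\tfrac12(8n)^{-d}\|c\|_1.$$

*Proof.* Assume $c\ne0$. Add $S_0=\emptyset$ with coefficient $c_0=-\sum_{i\ge1}c_i$. Then
$$\sum_{i\ge0}c_i\,\mathbf 1[A\cap S_i=\emptyset]$$
equals $-(\Gamma^{\mathsf T}c)_A$ for $A\in\mathcal A$, and equals $0$ for $A=\emptyset$.

The *mass* of a subfamily is the sum of its $|c_i|$. Start with the family of all $q+1$ sets. Each element of $N$ splits the current family into the sets that contain it and those that do not. Call the side with fewer sets its *minority side*, breaking ties arbitrarily.

While some minority side has at least a $1/(4n)$ fraction of the current mass, replace the family by that side. Each step at least halves the number of sets and leaves a nonempty family. So there are at most $d$ steps, and the final family has mass $w\ge(4n)^{-d}\|c\|_1$.

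In the final family, the minority sides together have mass less than $w/4$. At most one set lies in none of them, so that set has mass greater than $3w/4$. Hence the sum of the $c_i$ over the final family has absolute value at least $w/2$.

The final family is defined by at most $d$ membership conditions. Its indicator is therefore a sum of at most $2^d$ functions $\pm\mathbf 1[A\cap S_i=\emptyset]$ with $|A|\le d$. One of them contributes at least $2^{-d}w/2$ in absolute value. $\square$

*Proof of Lemma 1.* Put $m=n^{-d-1}/2$ and $s=n^{-2d-2}/2$. Let $\xi_A$, for $A\in\mathcal A$, be independent Gaussians with mean $m$ and variance $s^2$. Define
$$h(S)=\sum_{A\in\mathcal A}\xi_A\,\mathbf 1[A\cap S\ne\emptyset].$$
By Chebyshev's inequality and a union bound, all $\xi_A$ lie in $[0,2m]$ except with probability at most $n^ds^2/m^2\le n^{-2}$. In that case $h$ is a coverage function and $h(N)\le2mn^d=1/n$. This proves part 1.

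For part 2, fix the algorithm's randomness and reveal the answers one at a time. Consider a transcript with queries $S_1,\dots,S_q$. Let $\Delta_i=F_j(S_i)-F'_j(S_i)$, where $j$ is the round of $S_i$. Let $K=s^2\Gamma\Gamma^{\mathsf T}$ be the covariance matrix of $h$ on this list of sets. By Lemma 8, its least eigenvalue is at least $\frac14s^2(8n)^{-2d}$.

Each query is a function of the earlier answers. So in either experiment, the conditional law of the $i$-th answer is given by the usual Gaussian conditioning formula. The two laws have the same variance $s_i^2>0$, and their means differ by
$$\gamma_i=\Delta_i-K_{i,<i}\,K_{<i,<i}^{-1}\,\Delta_{<i}.$$
The Cholesky factorization of $K$ gives, for every transcript,
$$\sum_i\gamma_i^2/s_i^2=\Delta^{\mathsf T}K^{-1}\Delta\le4Q\epsilon^2(8n)^{2d}/s^2.$$

By the chain rule, the Kullback–Leibler divergence between the transcript distributions, in natural logarithms, is at most half of this bound. Pinsker's inequality then bounds their total variation distance by
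$$\epsilon\sqrt Q\,(8n)^d/s=4n^3\sqrt Q\,(8n^3)^d\,2^{-\ell}.$$
Since $4\le n\le Q$ and $d\le\log Q+1$, the factor multiplying $2^{-\ell}$ is at most $2^{9\log^2Q}$. As $\ell\ge12\log^2Q$, the distance is at most $1/(2n)$. Averaging over the algorithm's randomness completes the proof. $\square$
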